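# Minimax Semi-supervised Phenotyping when the Surrogate's Errors Depend on All but a Few Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Semi-supervised phenotyping combines $n$ gold standard labels $Y$ with $N\ge n$ records that contain only features $X$ and a surrogate $S$. The gain is often derived by assuming that $S$ is independent of all features given $Y$. We determine how much of this assumption is needed. Let $Y\mid X$ follow an $s$-sparse logistic model in dimension $p$, and let $\mathbb E(S\mid Y,X)$ depend arbitrarily on all features except $r$ binary "clean" ones. We assume a bounded, well-conditioned design in which the candidate binary features have known, regular conditional probabilities. We also assume fixed lower bounds on the clean coefficients and on the separation of $S$ between cases and controls.

For $2r+2\le s\le\sqrt p$ and $s\log^2p\le N\le p^{O(1)}$, we find the minimax squared error for every fixed $r$. With one clean feature and $n\ge s\log^2p$, it is the supervised rate $s\log p/n$. With two or three unidentified clean features, it is $s\log p/N+1/n$. With four or more, it is $s\log p/N+e^{-\Theta(n)}$, so $O(\log N)$ labels give the rate of a fully labeled cohort. Three identified clean features give that rate without labels. All these rates are attained in polynomial time. We also give an estimator that adapts to approximately clean features and never falls behind the supervised rate.

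## 1 Introduction

Research with electronic health records (EHR) requires an algorithm that infers disease status $Y$ from recorded features $X$. Labels come from chart review and are scarce. A surrogate $S$, such as a billing code, is recorded for everyone. The central question is how many labels the surrogate can replace.

Many answers rest on the conditional independence

$$S\perp X\mid Y. \tag{$\mathcal C^{\rm prior}$}$$

Halpern et al. (2016) use it for anchor variables, and Natarajan et al. (2013) use it to build unbiased losses. Liu, Wang and Hong (2024) impose it on all predictors of their risk model. Chakrabortty et al. (2017) rely on a related alignment of single index models. Zhang et al. (2020) treat $(\mathcal C^{\rm prior})$ as a prior belief: their PASS estimator shrinks the logistic slope towards the least squares direction of $S$ on $X$. Its excess risk is $O(1/n)$ when the two directions agree and $N$ is large. When they are unrelated, its bound returns to the supervised order $s\log p/n$. Hou et al. (2023) avoid $(\mathcal C^{\rm prior})$, but fit a sparse imputation model from the labels.

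In practice, coding errors vary with utilization, comorbidity and provider, so $(\mathcal C^{\rm prior})$ can fail through most of the features. One would then expect the number of labels to grow with the complexity of the phenotype model.

In this paper, we show that a few features can prevent this. Call a set of relevant features *clean* if the surrogate's error rates do not depend on them. The error rates may be arbitrary measurable functions of the other features, and we do not try to estimate them. For sparse logistic models with binary clean features, under the conditions of Section 2.2, Theorem 1 gives the minimax rate for every fixed number of clean features. One clean feature does not improve on supervised learning once $n\ge s\log^2p$. Two remove both $s$ and $p$ from the label term of the risk. That term disappears with three known clean features. If the clean features are unknown, it becomes exponentially small with four, and three are not enough.

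The closest earlier work concerns identification under outcome misclassification. Hausman et al. (1998) and Duan et al. (2021) treat constant error rates, and Beesley and Mukherjee (2022) model the sensitivity parametrically. Excluding a regressor from otherwise unknown error rates is the idea of Lewbel (2000), who proves identification from a known continuous regressor, even with an unknown link. Mondal and Wang (2024) derive bounds from a known discrete one. Liu, Cheng and Zhang (2022) obtain identification from conditionally independent noisy labels or features. Our contribution is a finite-sample theory in high dimensions, with matching lower bounds, in which the excluded features are discrete and need not be known.

Section 2 presents the model and the estimator. Section 3 states the results, and Section 4 discusses their scope. All proofs are in the Supplementary Materials.

## 2 Methodology

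### 2.1 Setup

We observe a labeled sample $\mathscr L$ of $n$ copies of $(Y,S,X)$ and an unlabeled sample $\mathscr U$ of $N$ copies of $(S,X)$, all independent. Here $Y\in\{0,1\}$, $S\in[0,1]$ and $X\in[-1,1]^p$. Throughout, $M\ge4$ is a fixed constant and $2\le n\le N\le p^M$.

Write $\vec x=(1,x^\top)^\top$, $\pi(t)=e^t/(1+e^t)$ and $\pi_\theta(x)=\pi(\theta^\top\vec x)$. Let $\pi_0(x)=\Pr(Y=1\mid X=x)$ and $g(x)=\mathbb E(S\mid X=x)$. The Euclidean norm is $\|\cdot\|$ and the $L^2$ norm is $\|\cdot\|_P$. For a set $J$ of features and a value $u$ of $X_J$, let $x^u$ be $x$ with $x_J$ replaced by $u$, and let $e_u=\Pr(X_J=u\mid X_{-J})$. A feature is *binary* if it takes two known values at distance one, which allows centered indicators.

### 2.2 Model Assumptions

The phenotype model is

$$\pi_0=\pi_{\vartheta_0},\qquad \vartheta_0=(\zeta_0,\beta_0^\top)^\top,\qquad \|\vartheta_0\|_0\le s,\qquad \|\vartheta_0\|\le M. \tag{$\mathcal M_Y$}$$

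Given $\kappa,\tau\in(0,1]$, a set $J$ of binary features is **clean** if $\min_{j\in J}|\beta_{0j}|\ge\tau$ and

$$\mathbb E(S\mid Y,X)=a(X_{-J})+b(X_{-J})\,Y,\qquad b\ge\kappa. \tag{$\mathcal M_S$}$$

The functions $a$ and $b$ are otherwise unrestricted. For binary $S$, $a$ is the false positive rate and $a+b$ is the sensitivity. Subsets of clean sets are clean.

We look for clean features in a known set $\mathcal B$ of binary features, and use two design conditions.

**(A1)** For all $h\in\mathbb R^{p+1}$, $\mathbb E(h^\top\vec X)^2\ge\|h\|^2/M$ and $\mathbb E(h^\top\vec X)^4\le M\|h\|^4$.

**(A2)** For $j\in\mathcal B$, both conditional probabilities of $X_j$ given $X_{-j}$ are known and at least $1/M$. Let $\xi_j$ be the reciprocal conditional probability of the observed value, with a plus sign at the upper value and a minus sign at the lower. Then $\|\mathbb E\xi\xi^\top\|_{\rm op}\le M$.

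The single-feature conditionals determine those of any block $L\subseteq\mathcal B$, through ratios between adjacent configurations. The block probabilities are at least $M^{-|L|}$.

Our method compares three configurations of a small block. A **probe** consists of a set $J$ of one or two features and three values $u_-,u_\circ,u_+$ of $X_J$. We abbreviate $x^{u_+}$ to $x^+$, and similarly for the others. For $\gamma\in\mathbb R^J$, put $t_+=\gamma^\top(u_+-u_\circ)$ and $t_-=\gamma^\top(u_\circ-u_-)$. When both are positive, define

$$\lambda_\pm=\frac1{e^{t_\pm}-1},\qquad \nu=\frac1{1+\lambda_++\lambda_-},\qquad \mu=\lambda_+\nu .$$

**Proposition 1.** *Suppose that $g=a+b\pi_0$ and $\operatorname{logit}\pi_0(x)=\gamma^\top x_J+v$, where $a$, $b>0$ and $v$ are functions of $x_{-J}$, and $t_\pm>0$. Then*

$$\frac{g(x^\circ)-g(x^-)}{g(x^+)-g(x^-)}=\mu+\nu\,\pi_0(x^\circ). \tag{1}$$

**Remark 1.** Under $(\mathcal C^{\rm prior})$, $g$ is an affine function of $\pi_0$ with constant coefficients. The ratio (1) has this property for all $a$ and $b$, so it behaves like a valid surrogate. Eliminating $a$ and $b$ in this way is in the spirit of functional differencing (Bonhomme, 2012).

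### 2.3 An Adaptive Semi-supervised Estimator

The estimator takes as input a collection of probes satisfying the following condition.

**(A3)** There are at most $p^M$ probes. For each probe and each of its three values, $e_u\ge M^{-2}$. We have functions $\hat e_u(X_{-J})\ge M^{-2}$, chosen independently of $\mathscr L$ and $\mathscr U$.

Under (A2), we take $\hat e_u=e_u$ and use, for each pair in $\mathcal B$, the eight directed two-step paths between opposite corners of its square. For a clean pair, one of these has $t_\pm\ge\tau$ at $\gamma=\beta_{0J}$. A single feature with three levels, such as a genotype, also gives a probe.

Define

$$\Gamma_u=S\,1(X_J=u)/\hat e_u .$$

When $\hat e_u=e_u$, we have $\mathbb E(\Gamma_u\mid X_{-J})=g(X^u)$. As in Robins and Ritov (1997), known design probabilities take the place of smoothness. For $\theta$ with $\theta_J=\gamma$, identity (1) suggests the estimating function

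$$\psi(\theta)=\big[(\Gamma_+-\Gamma_-)\{\mu+\nu\pi_\theta(X^\circ)\}-(\Gamma_\circ-\Gamma_-)\big]\vec X^\circ. \tag{2}$$

We solve (2) approximately on $\mathscr U$, for each probe and each $\gamma$ in a grid. We add supervised candidates computed from half of $\mathscr L$. The estimator $\hat\vartheta$ is the candidate minimizing $\sum_i\{Y_i-\pi_\theta(X_i)\}^2$ on the other half. Using a small trusted sample to choose from a list follows Charikar et al. (2017).

### 2.4 Computation Details

We use restarted mirror descent with sparsification (Agarwal et al., 2012; Juditsky et al., 2023). A *run* is specified by a probe, a value $\gamma$, a sparsity $s$ and a number $\omega\in(0,1]$. Start from $\theta^{(0)}$, equal to $\gamma$ on $J$ and zero elsewhere. At stage $\ell=0,1,\dots$, put $R_\ell=M2^{-\ell}$ and proceed as follows.

1. Take $m_\ell=\lceil C_0s\log p/(\omega R_\ell)^2\rceil$ records not yet used in this run, where $C_0=C_0(M)$ is large. Stop if too few remain.
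2. Make one exponentiated gradient step per record, with gradient (2), over $\{\theta:\theta_J=\gamma,\ \|\theta-\theta^{(\ell)}\|_1\le\sqrt{2s}R_\ell\}$.
3. Average the iterates. Outside $J$, keep only the $s$ coordinates of largest magnitude. Call the result $\theta^{(\ell+1)}$.

A supervised run uses $J=\emptyset$, $\omega=1$ and $\psi(\theta)=\{\pi_\theta(X)-Y\}\vec X$.

We make a run for every probe, every $\gamma\in(N^{-1/2}\mathbb Z)^J$ with $\|\gamma\|\le2M$ and $t_\pm>0$, every $s\le p+1$, and every $\omega=2^{-k}\in[1/N,1]$. We also make a supervised run for every $s$. The candidates are all $\theta^{(\ell)}$ of norm at most $3M$. Their number and the number of arithmetic operations are $p^{O(1)}$.

## 3 Theoretical Properties

### 3.1 Notations

Put $\varepsilon^2=s\log p/N$. Let $\mathcal R_r$ be the minimax value of $\mathbb E\|\hat\vartheta-\vartheta_0\|^2$ over all laws that satisfy $(\mathcal M_Y)$, (A1) and (A2) and have a clean set $J\subseteq\mathcal B$ of size $r$. We say that $J$ is *known* if $|\mathcal B|=r$, and *unknown* if $|\mathcal B|\ge2r$. The latter allows $|\mathcal B|=p$. On the ball of radius $3M$, excess logistic risk is of the same order as squared error (Lemma 1).

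Positive constants $c,C$ may change from line to line. In Theorem 2 they depend only on $M$. In Theorems 1 and 3 they may also depend on $r$, $\kappa$ and $\tau$.

### 3.2 Main results

**Theorem 1.** *Fix $r\ge1$, $\kappa\le1/16$ and $\tau\le1/(10r)$. Let $p$ be sufficiently large, $2r+2\le s\le\sqrt p$ and $N\ge s\log^2p$. If $r=1$, assume also $n\ge s\log^2p$. Then $\mathcal R_r$ has the following order.*

| Clean features | $J$ known | $J$ unknown |
|---|---|---|
| $r=1$ | $s\log p/n$ | $s\log p/n$ |
| $r=2$ | $s\log p/N+1/n$ | $s\log p/N+1/n$ |
| $r=3$ | $s\log p/N$ | $s\log p/N+1/n$ |
| $r\ge4$ | $s\log p/N$ | $s\log p/N+e^{-\Theta(n)}$ |

*The last entry means $c(\varepsilon^2+e^{-Cn})\le\mathcal R_r\le C(\varepsilon^2+e^{-cn})$. Each upper bound is attained with $p^{O(1)}$ arithmetic operations. For known $J$ and $r\ge3$, the estimator uses no labels.*

**Remark 2.** Taking $n=N$ shows that $s\log p/N$ is also the minimax rate when every record is labeled. With four unidentified clean features, $C\log N$ labels achieve this rate. Castelli and Cover (1995) found such an exponential value of labels for identifiable mixtures.

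The estimators for Theorem 1 refine that of Section 2.3 and are given in Section S4. The unrefined estimator needs neither exact cleanliness nor exact design probabilities. Call a probe **$(\kappa,\tau,\Delta)$-good** if $t_\pm\ge\tau$ at $\gamma=\beta_{0J}$ and

$$\|g-a-b\pi_0\|_P\le\Delta,\qquad \max_u\|\hat e_u-e_u\|_P\le\Delta$$

for some functions $a\in[0,1]$ and $b\in[\kappa,1]$ of $X_{-J}$.

**Theorem 2.** *Assume $(\mathcal M_Y)$, (A1) and (A3). The estimator of Section 2.3, which is not given $s,\kappa,\tau$ or $\Delta$, always satisfies $\mathbb E\|\hat\vartheta-\vartheta_0\|^2\le Cs\log p/n$. If some probe is $(\kappa,\tau,\Delta)$-good, it also satisfies*

$$\mathbb E\|\hat\vartheta-\vartheta_0\|^2\le C\left\{\frac{s\log p/N+\Delta^2}{\kappa^2\tau^4}+\frac{\log p}{n}\right\}.$$

*Conversely, let $p$ be sufficiently large, $6\le s\le\sqrt p$, $\kappa\le1/16$ and $\tau\le1/20$. Even with the design and a good probe known, every estimator has worst-case risk at least*

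$$c\min\left\{\frac{s\log p}{n},\ \frac{s\log p/N+\Delta^2}{\kappa^2\tau^4},\ \frac1{\log p}\right\}.$$

Identity (1) requires linearity only in $X_J$. This gives bounds for general phenotype models, with no claim about computation.

**Theorem 3.** *Assume (A3). Suppose that for some probe, $(\mathcal M_S)$ holds and $\operatorname{logit}\pi_0(X)=\gamma_0^\top X_J+v(X_{-J})\in[-M,M]$, where $v$ is arbitrary, $\|\gamma_0\|\le M$, and $t_\pm\ge\tau$ at $\gamma_0$. The probe need not be known.*

*(a) Let $\hat e_u=e_u$, and let $\mathcal F$ be any finite class of $[0,1]$-valued functions. There is an estimator with*

$$\mathbb E\|\hat\pi-\pi_0\|_P^2\le C\Big\{\min_{f\in\mathcal F}\|f-\pi_0\|_P^2+\frac{\log|\mathcal F|}{N}+\frac{\log p}{n}\Big\}.$$

*(b) Let $S$ be binary, and let $\hat g$ be any $[0,1]$-valued estimator of $g$ computed from $\mathscr U$. There is an estimator of $q_0=\Pr(Y=1\mid S,X)$, not using $\hat e_u$, with*

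$$\mathbb E\|\hat q-q_0\|_P^2\le C\Big\{\mathbb E\|\hat g-g\|_P^2+\frac{\log p}{n}\Big\}.$$

**Remark 3.** Zhang et al. (2020) take $Y\mid S,X$ to be logistic. Under $(\mathcal C^{\rm prior})$, $Y\mid X$ is then logistic with the same slope. If only $S\perp X_J\mid Y,X_{-J}$, Bayes' rule shows that $\operatorname{logit}\pi_0$ is still linear in $X_J$ plus a function of $X_{-J}$. Theorem 3 therefore applies to their model when its linear predictor is bounded and the other conditions of the theorem hold.

### 3.3 Specific Cases

The following cases assume the design and sample size conditions of Theorem 1.

**Case 1: the prior holds.** Suppose that $(\mathcal C^{\rm prior})$ holds with $b\ge\kappa$. Then all features in $\mathcal B$ with $|\beta_{0j}|\ge\tau$ form a clean set. If there are four of them, the label term is $e^{-cn}$, compared with $1/n$ in the best-case bound for PASS. No elliptical symmetry of $X$ is needed.

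**Case 2: the prior fails densely.** Suppose that $\mathbb E(S\mid Y,X)=a_0+\alpha^\top X+bY$ with $b\ge\kappa$. The least squares slope of $S$ on $X$ is shifted by $\alpha$, which may be dense and unrelated to $\beta_0$. If $\alpha_j=0$ for two features in $\mathcal B$ with $|\beta_{0j}|\ge\tau$, the risk is still $O(s\log p/N+1/n)$.

**Case 3: no feature is clean.** The estimator of Theorem 2 keeps the supervised rate, without being told that this case has occurred.

## 4 Discussion

Within the model studied here, the main benefit of conditional independence requires it for only two features. Exponentially small label error requires it for exactly four, unless their identity is known.

The results have three limitations. They use the logistic link in the clean features. They require those features to be discrete and, except in Theorem 3(b), to have known or estimable conditional probabilities. Our assumptions are therefore not nested with those of PASS. Finally, Theorem 2 shows that one label is worth about $\kappa^{-2}\tau^{-4}$ unlabeled records in the worst case, so weak clean features require large cohorts. We have not studied numerical performance.

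# Supplementary Materials

## S1 Preliminaries

**Proof of Proposition 1.** Put $q=\pi_0(x^\circ)$. Direct calculation gives

$$g(x^+)-g(x^\circ)=\frac{bq(1-q)}{\lambda_++q},\qquad g(x^\circ)-g(x^-)=\frac{bq(1-q)}{\lambda_-+1-q}.$$

The second quantity divided by their sum is $(\lambda_++q)/(1+\lambda_++\lambda_-)$. ∎

**Lemma 1.** *Under (A1), there is $c_0>0$ such that $\mathbb E(|h^\top\vec X|1_A)\ge c\|h\|$ whenever $\Pr(A)\ge1-c_0$. On the ball of radius $3M$, $\|\pi_\theta-\pi_{\theta'}\|_P\asymp\|\theta-\theta'\|$. Under $(\mathcal M_Y)$, the excess logistic risk of $\theta$ in this ball is of order $\|\theta-\vartheta_0\|^2$.*

*Proof.* Let $Z=h^\top\vec X$. Hölder's inequality gives $\mathbb E|Z|\ge(\mathbb EZ^2)^{3/2}(\mathbb EZ^4)^{-1/2}\ge c\|h\|$. Also $\mathbb E(|Z|1_{A^c})\le C\|h\|\sqrt{c_0}$, which proves the first claim for small $c_0$.

By Chebyshev's inequality, the event $\{|\theta^\top\vec X|,|\theta'^\top\vec X|\le V\}$ has probability at least $1-c_0$ for some $V=V(M)$. The other claims follow because $c\le\pi'$ on $[-V,V]$ and $\pi'\le1/4$ everywhere. ∎

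**Lemma 2.** *Let $\mathcal F$ be a finite class of $[0,1]$-valued functions, let $f_0$ be another such function, and put $d_f=\|f-f_0\|_P$. Suppose the losses satisfy $|\ell_f-\ell_{f'}|\le C|f-f'|$ and $\mathbb E(\ell_f-\ell_{f_0})\asymp d_f^2$. Then the empirical minimizer $\hat f$ over $m$ independent records satisfies*

$$\mathbb Ed_{\hat f}^2\le C\min_fd_f^2+\min\Big\{\sum_fd_f^2e^{-cmd_f^2},\ \frac{C\log(2|\mathcal F|)}m\Big\}.$$

*Proof.* Let $f^*$ minimize $d_f$. If $d_f\ge Cd_{f^*}$, then $\ell_f-\ell_{f^*}$ is bounded, has mean at least $cd_f^2$, and has second moment at most $Cd_f^2$. Bernstein's inequality gives $\Pr(\hat f=f)\le e^{-cmd_f^2}$. Summing gives the first bound. Integrating the union bound gives the second. ∎

The lemma applies to the loss $(Y-f)^2$ when $f_0$ is the regression function of $Y$.

## S2 Upper bounds in Theorem 2

We use the following property of exponentiated gradient (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2, applied to the vertices of the ball). On an $\ell_1$ ball of radius $\varrho$ in $\mathbb R^d$, for any vectors with $\|\psi_i\|_\infty\le G$, the iterates with the standard step size satisfy

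$$\sum_{i\le m}\psi_i^\top(\theta_i-\theta)\le\varrho G\sqrt{2m\log(2d)}\quad\text{for every }\theta\text{ in the ball}. \tag{3}$$

**Lemma 3.** *Consider a run with a $(\kappa,\tau,\Delta)$-good probe, the true $s$, $\omega\le\kappa\tau^2$ and $\|\gamma-\beta_{0J}\|\le\delta\le\tau/6$. Let $\bar\theta$ be $\vartheta_0$ with $\beta_{0J}$ replaced by $\gamma$. Put $\bar R=C_1(\varepsilon+\Delta+\delta)/\omega$, with $C_1=C_1(M)$ large. With probability at least $1-1/N$, for every $\ell$ with $R_\ell\ge\bar R$, the run produces $\theta^{(\ell)}$ and $\|\theta^{(\ell)}-\bar\theta\|\le R_\ell$.*

*The same holds for the supervised run, with $\bar\theta=\vartheta_0$ and $\bar R=C_1\sqrt{s\log p/n}$.*

*Proof.* Let $\theta_J=\gamma$ and $h=\theta-\bar\theta$. Then $h^\top\vec X^\circ=h^\top\vec X$ is a function of $X_{-J}$. By (A3), $\|f(X^u)\|_P\le M\|f\|_P$ for every $f$. Hence $\mathbb E(\Gamma_u\mid X_{-J})$ is within $C(\Delta+\delta)$ of $a+b\pi_{\bar\theta}(X^u)$ in $L^2$. Applying Proposition 1 to $a+b\pi_{\bar\theta}$ gives

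$$h^\top\mathbb E\psi(\theta)\ge\Phi(h)-C(\Delta+\delta)\|h\|,\qquad \Phi(h)=\nu\,\mathbb E\big[w\{\pi_\theta(X^\circ)-\pi_{\bar\theta}(X^\circ)\}h^\top\vec X\big],$$

where $w=b\{\pi_{\bar\theta}(X^+)-\pi_{\bar\theta}(X^-)\}$.

The integrand of $\Phi$ is nonnegative. Since $t_\pm\ge\tau/2$ at $\gamma$, we have $\nu\ge c\tau$, and $w\ge c\kappa\tau$ wherever $|\bar\theta^\top\vec X|\le V$. Lemma 1 gives $\Phi(h)\ge c\omega\|h\|^2$ for $\|h\|\le M$. Moreover, $\Phi(h)/\|h\|$ is nondecreasing along rays. Thus $\Phi(h)\ge c'\omega R(\|h\|-R/8)$ for all $h$ and all $R\le M$. For $\bar R\le R\le M$, it follows that

$$h^\top\mathbb E\psi(\theta)\ge c'\omega R\,(3\|h\|/4-R/8). \tag{4}$$

We argue by induction, starting from $\|\theta^{(0)}-\bar\theta\|\le M$. Suppose $\|\theta^{(\ell)}-\bar\theta\|\le R=R_\ell$. This difference has at most $2s$ nonzero entries, so $\bar\theta$ is feasible at stage $\ell$. Since $\|\psi\|_\infty\le C$ and $\log N\le M\log p$, (3) and Azuma's inequality show that, with probability at least $1-N^{-2}$, the left side of (4) averaged over the iterates is at most

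$$CR\sqrt{s\log p/m_\ell}\le c'\omega R^2/16 .$$

The last step fixes $C_0$. By (4), the average iterate is within $R/4$ of $\bar\theta$. Sparsification is a nearest-point projection onto a set containing $\bar\theta$, so it at most doubles this distance. This completes the induction.

Producing $\theta^{(\ell)}$ uses at most $Cs\log p/(\omega R_\ell)^2\le N$ records. A union bound over at most $N$ stages finishes the proof. For the supervised run, (4) holds with $\omega=1$ and no bias term, and the rest is unchanged. ∎

All candidates have norm at most $3M$, so the loss is bounded. The second upper bound in Theorem 2 is therefore trivial unless $(\varepsilon+\Delta)/(\kappa\tau^2)$ is below a small constant. In that case, some run has $\omega\in[\kappa\tau^2/2,\kappa\tau^2]$ and $\delta=N^{-1/2}\le\tau/6$. By Lemma 3, with probability at least $1-1/N$ the list contains a point within $C(\varepsilon+\Delta)/(\kappa\tau^2)$ of $\vartheta_0$.

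In the same way, the supervised runs supply a point within $C\sqrt{s\log p/n}$. The list has at most $p^C$ members, so Lemmas 1 and 2 give both upper bounds. ∎

## S3 Separation of competing explanations

Let $K,K'$ be sets of at most four coordinates, and let $L=K\cup K'$. Let $\eta,\eta'$ be affine functions on $\{0,1\}^L$, bounded in absolute value by $V$. Assume that the slopes of $\eta$ on $K$, and of $\eta'$ on $K'$, have magnitude at least $\tau/2$.

Call functions $a\in[0,1]$ and $b\in[\kappa,1]$ on this cube *$K$-admissible* if they do not depend on the coordinates in $K$. For $K$-admissible $(a,b)$ and $K'$-admissible $(a',b')$, put

$$y=a+b\pi(\eta),\qquad y'=a'+b'\pi(\eta'),\qquad D=\max|\eta-\eta'|.$$

Constants in this section depend on $V$, $\kappa$ and $\tau$.

**Lemma 4.** *If $|K\cap K'|\ge3$, then $\|y-y'\|\ge cD$.*

*Proof.* Restrict to a face that is spanned by three common coordinates and contains a point where $|\eta-\eta'|=D$. There $a,b,a',b'$ are constants, and

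$$y_u-y_{u'}=\frac{b\sinh\{(\eta_u-\eta_{u'})/2\}}{2\cosh(\eta_u/2)\cosh(\eta_{u'}/2)}.$$

Each edge difference has magnitude at least $c$ and the sign of the corresponding slope. If a slope of $\eta$ and the same slope of $\eta'$ differ in sign, then $\|y-y'\|\ge c$, which suffices as $D\le2V$. Otherwise, flip coordinates to make the slopes $t_1,t_2,t_3$ positive.

Put $\sigma_j=\sinh(t_j/2)$, and let $\Pi_j$ be the product of the four edge differences in direction $j$. Then $k_j:=\sigma_j/\sigma_1=(\Pi_j/\Pi_1)^{1/4}$. With $\chi_j=(1+k_j^2\sigma_1^2)^{1/2}$,

$$\frac{k_3}{k_2}\cdot\frac{(y_{111}-y_{000})(y_{110}-y_{100})}{(y_{100}-y_{000})(y_{111}-y_{110})}=\frac{\sinh\{(t_1+t_2+t_3)/2\}}{\sigma_1}=\chi_2\chi_3+k_2\chi_1\chi_3+k_3\chi_1\chi_2+k_2k_3\sigma_1^2 .$$

The $k_j$ and the left side change by at most $C\|y-y'\|$ when $y$ is replaced by $y'$. The right side is smooth, and its derivative in $\sigma_1$ is at least $2k_2k_3\sigma_1\ge c$. Hence the slopes of $\eta$ and $\eta'$ differ by at most $C\|y-y'\|$. Identity (1) along the path $000,100,110$ gives the same bound for $|\eta_{100}-\eta'_{100}|$. ∎

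**Lemma 5.** *There is $c_*>0$ such that, if $|K|=|K'|=4$ and $0<D\le c_*$, then*

$$\|y-y'\|/D+\|b-b'\|\ge c_* .$$

*Proof.* By Lemma 4, we may assume $|K\cap K'|\le2$. Suppose that the claim fails along a sequence indexed by $m$, so that $D_m\to0$, $\|y_m-y_m'\|=o(D_m)$ and $\|b_m-b_m'\|\to0$. Pass to a subsequence on which $\eta_m\to\eta$, $b_m\to b$ and $(\eta_m'-\eta_m)/D_m\to h$. Here $h$ is affine and nonzero.

All slopes of $\eta$ are nonzero, and we flip coordinates to make them positive. The limit $b$ depends on neither $K$ nor $K'$, so it is a constant. With $\tilde y_m=a_m'+b_m'\pi(\eta_m)$,

$$(y_m-\tilde y_m)/D_m\to b\,\pi'(\eta)h. \tag{5}$$

We show that $h=0$, which is a contradiction.

*Step 1: an interpolation identity.* Write points of the cube as $(u,v)$, with $u\in\{0,1\}^{K\setminus K'}$ and $v\in\{0,1\}^{K'}$. Write $e^{\eta}=P(u)Q(v)$ with $Q(0)=1$, define $P_m,Q_m$ likewise, and write $h=h_1(u)+h_2(v)$.

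The function $P$ takes at least three values. Choose $u_1,u_2,u_3$ with distinct values $p_i=P(u_i)$, and put $\alpha_i=\prod_{l\ne i}(p_i-p_l)^{-1}$.

For fixed $v$, $(1+P_mQ_m)y_m$ is affine in $P_m$, so its second divided difference over $u_1,u_2,u_3$ is zero. For fixed $u$, $(1+P_mQ_m)\tilde y_m$ is affine in $Q_m$, so its divided difference is affine in $Q_m$. This property passes to the limit in (5), because $Q$ is not constant. Since $(1+PQ)\pi'(\eta)=1-(1+PQ)^{-1}$ and $\sum_i\alpha_i=0$, there are constants $A_0,A_1$ with

$$\sum_i\alpha_i\frac{h_1(u_i)+h_2(v)}{1+p_iQ(v)}=A_0+A_1Q(v)\quad\text{for all }v.$$

Define

$$H(z)=z^{-2}\Big\{(A_0+A_1z)\prod_i(1+p_iz)-\sum_i\alpha_ih_1(u_i)\prod_{l\ne i}(1+p_lz)\Big\}=\sum_{k=-2}^2H_kz^k .$$

Using $\sum_i\alpha_i/(1+p_iz)=z^2/\prod_i(1+p_iz)$, we obtain

$$H\{Q(v)\}=h_2(v),\qquad H\{-1/P(u)\}=-h_1(u) \tag{6}$$

for all $v$ and for $u=u_1,u_2,u_3$. As $Q$ takes at least five values, the first identity determines $H$, independently of the chosen triple. Every $u$ belongs to such a triple, so (6) holds for all $u$. In particular, $h=0$ if $H$ is constant. The whole step also applies with $K$ and $K'$ exchanged.

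*Step 2: unequal slopes.* Suppose that the slopes of $\eta$ on $K'$ are not all equal. Choose $j\in K'$, with slope $t$, so that the other three slopes are not all equal. Those three have at least five distinct subset sums. By (6), $H(e^tz)-H(z)$ takes one value at five positive points. It is therefore constant, and so is $H$. The same argument applies if the slopes on $K$ are not all equal.

*Step 3: equal slopes.* Now let the slopes of $\eta$ be equal within $K$ and within $K'$. By (6), $h_2$ is affine in $\log Q$ and $h_1$ is affine in $\log P$. Apply Rolle's theorem to $x\mapsto H(\pm e^x)$. It shows that $\sum_kk^2H_kz^k$ has at least three positive zeros and at least $|K\setminus K'|-1$ negative zeros. If $|K\cap K'|\le1$, there are five zeros, so $H$ is constant.

It remains to treat $|K\cap K'|=2$. All six slopes of $\eta$ are then equal. The slopes of $h$ are equal on $K'$ and, by symmetry, on $K$. Thus $h$ is affine in $\eta$.

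On each face spanned by $K\cap K'$, the function $y_m-\tilde y_m$ is affine in $\pi(\eta_m)$. By (5), $\pi'(\eta)h$ is affine in $\pi(\eta)$ on any three consecutive values of $\eta$, and hence on all seven. Dividing by $\pi'(\eta)$ gives

$$h=A(1+e^\eta)+A'(1+e^{-\eta})$$

for constants $A,A'$. Since $h$ is affine in $\eta$, Rolle's theorem gives at least five zeros of $Ae^x+A'e^{-x}$. Hence $A=A'=0$ and $h=0$. ∎

## S4 Upper bounds in Theorem 1

For $r=1$, use the supervised run. For $r\ge2$, all estimators below have norm at most $3M$, and return zero if a list is empty. We may therefore assume that $\varepsilon$ is small and, when labels are used, that $n$ is large. Events of probability $O(1/N)$ can be ignored. Successive steps use disjoint fixed fractions of the samples.

**Screening.** For $j\in\mathcal B$, $\mathbb ES\xi_j$ is the mean change in $g$ when $X_j$ moves from its lower to its upper value. For $j\in J$, its magnitude is at least a constant $c_1>0$. By (A2), $\sum_j(\mathbb ES\xi_j)^2\le M$.

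Let $\hat{\mathcal B}$ contain those $j$ for which the unlabeled average of $S\xi_j$ has magnitude at least $c_1/2$. By Hoeffding's inequality, with probability at least $1-1/N$,

$$J\subseteq\hat{\mathcal B},\qquad |\hat{\mathcal B}|\le16M/c_1^2 .$$

**Two clean features.** Use the probes on pairs $K\subseteq\hat{\mathcal B}$, the true $s$, $\omega=\kappa\tau^2$, and $\gamma$ in a grid of mesh $\delta=n^{-1/2}$. From each run, keep only the last $\theta^{(\ell)}$ with $R_\ell\ge\bar R$, provided its norm is at most $3M$. By Lemma 3, one candidate is within $C(\varepsilon+n^{-1/2})$ of $\vartheta_0$. Select by least squares on the labels.

A candidate from a run with $(K,\gamma)$ has $\theta_K=\gamma$. So it has $d_f\ge c\|\gamma-\beta_{0K}\|$, whether or not $K$ is clean. Therefore

$$\sum_fd_f^2e^{-cnd_f^2}\le\frac Cn\sum_K\ \sum_{\gamma\in(n^{-1/2}\mathbb Z)^2}e^{-cn\|\gamma-\beta_{0K}\|^2}\le\frac Cn .$$

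Lemma 2 gives risk $C(\varepsilon^2+1/n)$. This also covers $r=3$ with $J$ unknown.

**Three known clean features.** We compare candidates through separating hyperplanes, in the spirit of Goldenshluger et al. (2015). Form the list of Section 2.4 without supervised runs, and keep the $\theta$ with $\min_{j\in J}|\theta_j|\ge\tau/2$. It contains some $\theta^*$ with $\|\theta^*-\vartheta_0\|\le C\varepsilon$.

Let $u$ range over the eight values of $X_J$, put $\Gamma=(\Gamma_u)_u$, and define the compact convex sets

$$G_\theta(x)=\big\{(a+b\pi_\theta(x^u))_u:\ a\in[0,1],\ b\in[\kappa,1]\big\}.$$

For candidates $\theta,\theta'$, let $\rho(x)\phi(x)$ be the shortest vector in $G_{\theta'}(x)-G_\theta(x)$. Here $\rho$ is its length and $\phi$ its direction, with $\phi=0$ if $\rho=0$. Both depend only on $x_{-J}$. The bounded statistic

$$T_{\theta,\theta'}=\phi^\top\Gamma-\max_{y\in G_\theta(X)}\phi^\top y$$

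satisfies $T_{\theta,\theta'}+T_{\theta',\theta}=\rho(X)$. Choose $\hat\vartheta$ to minimize, over $\theta$, the largest over $\theta'$ of the unlabeled averages of $T_{\theta,\theta'}$.

The vector $\mathbb E(\Gamma\mid X_{-J})$ lies in $G_{\vartheta_0}(X)$, so its mean distance from $G_{\theta^*}(X)$ is at most $C\varepsilon$. Hence $\mathbb ET_{\theta^*,\theta'}\le C\varepsilon$ for all $\theta'$. By Hoeffding's inequality, with probability at least $1-1/N$ all $p^{O(1)}$ averages are within $C\varepsilon$ of their means.

On that event, the selected $\theta=\hat\vartheta$ has $\mathbb ET_{\theta,\theta^*}\le C\varepsilon$. Thus $\mathbb E\rho(X)\le C\varepsilon$ for the pair $(\theta,\theta^*)$. By Lemma 4, $\rho(X)\ge c|(\theta-\theta^*)^\top\vec X|$ whenever both linear predictors are bounded by $V$ on the cube. For large $V$, Lemma 1 gives $\|\hat\vartheta-\theta^*\|\le C\varepsilon$. No labels were used.

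**Four unknown clean features.** For each four-element $K\subseteq\hat{\mathcal B}$, apply the preceding estimator to a triple in $K$, and call the result $\theta^K$. Discard $K$ if $\min_{j\in K}|\theta^K_j|<\tau/2$. With probability $1-O(1/N)$, $J$ remains and $\|\theta^J-\vartheta_0\|\le C\varepsilon$.

We next test each pair $K,K'$ for which $d=\|\theta^K-\theta^{K'}\|$ lies in $[C_2\varepsilon,c_2]$, and discard the loser. Write $\theta=\theta^K$, $\theta'=\theta^{K'}$ and $L=K\cup K'$. Let $u$ range over the values of $X_L$, and put $D(x)=\max_u|(\theta-\theta')^\top\vec x^u|$.

Let $A$ be the event that both linear predictors are bounded by $V$ on this cube and $c_3d\le D(X)\le c_*$. It depends only on $X_{-L}$. By (A1) and the Paley–Zygmund inequality, $\Pr\{D(X)\ge c_3d\}\ge c$ for small $c_3$. Taking $V$ large and then $c_2$ small gives $\Pr(A)\ge c$.

On $A$, Lemma 5 shows that the convex set

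$$\big\{\big((a_u+b_u\pi_\theta(x^u))_u/d,\ (b_u)_u\big):\ (a,b)\text{ is }K\text{-admissible}\big\}$$

is at distance at least $c$ from the corresponding set for $(K',\theta')$. So there are a unit vector $(\phi_1,\phi_2)$ and a threshold $m$, with $|m|\le C/d$, such that $\phi_1^\top z_1+\phi_2^\top z_2-m$ is at most $-c$ on the first set and at least $c$ on the second. These are functions of $x_{-L}$. With $\hat{\mathbb E}$ denoting a sample average, discard $K$ if

$$W=\hat{\mathbb E}_{\mathscr U}\big[1_A(\phi_1^\top\Gamma/d-m)\big]+\hat{\mathbb E}_{\mathscr L}\left[1_A\,\phi_2^\top\Gamma\,\frac{Y-\pi_\theta(X)}{\pi_\theta(X)\{1-\pi_\theta(X)\}}\right]$$

is positive, and discard $K'$ otherwise.

Suppose that one of $K,K'$ is $J$. Then $\|\theta-\vartheta_0\|\le d+C\varepsilon$, and

$$\mathbb E\{S(Y-\pi_\theta)\mid X\}=b\,\pi_0(1-\pi_0)+g\,(\pi_0-\pi_\theta).$$

Hence $\mathbb EW$ is within $C(\varepsilon/d+d+\varepsilon)$ of the mean of $1_A$ times the separating functional, evaluated at the point of $J$'s set given by the true $(a,b)$. For large $C_2$ and small $c_2$, it follows that $\mathbb EW\le-c$ if $K=J$, and $\mathbb EW\ge c$ if $K'=J$.

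The terms of the first average are bounded by $C/d$, and those of the second by $C$. By Hoeffding's inequality, $J$ loses with probability at most

$$2e^{-cNd^2}+2e^{-cn}\le2/N+2e^{-cn}.$$

There are $O(1)$ tests. If $J$ wins all of its tests, each surviving $\theta^K$ is either within $C\varepsilon$ of $\vartheta_0$ or at distance at least $c_2/2$ from it. Select among the survivors by least squares on fresh labels. Lemma 2 gives risk $C(\varepsilon^2+e^{-cn})$.

All separating hyperplanes above solve quadratic programs of bounded size, so the procedures use $p^{O(1)}$ operations. ∎

## S5 Lower bounds in Theorems 1 and 2

Let $X$ be uniform on $\{\pm1/2\}^p$, which satisfies (A1) and (A2). Let $S$ be binary, and number the features in $\mathcal B$ first.

**The terms involving $s\log p$.** Let $J=\{1,\dots,r\}$, $y=\tau\sum_{j\in J}X_j$ and $v=\theta^\top X_{-J}$. Take $\pi_0=\pi(y+v)$.

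There is a family of $\exp(cs\log p)$ vectors $\theta$ that are $(s-r)$-sparse, have norm $d$, and are pairwise at least $cd$ apart (Raskutti et al., 2011). Suppose that the Kullback–Leibler divergence of each resulting data law from the law at $\theta=0$ is at most a small constant times $s\log p$. Then Fano's inequality bounds the minimax risk below by $cd^2$ (Tsybakov, 2009, Theorem 2.5).

Let $\bar v$ be $v$ truncated to $[-1,1]$, and let $g_0(y)=1/2+\kappa\{\pi(y)-1/2\}$. Choose $a(\bar v)$ and $b(\bar v)$ so that $a+b\pi(y+\bar v)=g_0(y)$ at $y=\pm\tau/2$. Then

$$b=\kappa\,\frac{\cosh\bar v+\cosh(\tau/2)}{1+\cosh(\tau/2)}\in[\kappa,2\kappa],\qquad |a+bY-1/2|\le5\kappa/2 .$$

Set $\mathbb E(S\mid Y,X)=a+bY$, so that $J$ is clean.

For $|v|\le1$, put $f=a(v)+b(v)\pi(y+v)-g_0(y)$. It vanishes at $y=\pm\tau/2$, and $|\partial_y^2f|\le C\kappa|v|$. Hence

$$|f|\le C\kappa|v|\,|y^2-\tau^2/4| .$$

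In particular, $f=0$ when $r=1$. Also $\Pr(|v|>1)\le2e^{-2/d^2}$.

One labeled record therefore has divergence at most $Cd^2$. One unlabeled record has divergence at most $C\kappa^2\tau^4d^2\,1(r\ge2)+Ce^{-2/d^2}$. If $d^2\le c/\log p$, then $Ne^{-2/d^2}\le1/p$. The minimax risk is thus at least

$$c\min\left\{\frac{s\log p}{n+N\kappa^2\tau^4\,1(r\ge2)},\ \frac1{\log p}\right\}. \tag{7}$$

This gives all terms involving $s\log p$ in Theorem 1.

For Theorem 2, take $r=2$ and subtract $f\,1(|v|\le1)$ from $\mathbb E(S\mid Y,X)$. As $|f|\le3\kappa$, the result stays in $[1/8,7/8]$. The first term of the unlabeled divergence disappears, and the labeled bound is unchanged. The probe is good provided $C\kappa\tau^2d\le\Delta$. This gives the lower bound $c\min\{s\log p/n,\ \Delta^2/(\kappa^2\tau^4),\ 1/\log p\}$. Together with (7), it proves the lower bound in Theorem 2.

Each remaining term follows from Le Cam's two-point method, applied to two laws with the same distribution of $(S,X)$.

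**The term $1/n$ for $r=2$.** For $t\in[\tau,2\tau]$, take $\pi_0=\pi\{t(X_1+X_2)\}$ and

$$\mathbb E(S\mid Y,X)=\frac12+\frac{\kappa\tanh\tau}{\tanh(t/2)}\Big(Y-\frac12\Big).$$

Then $\{1,2\}$ is clean, and $g$ does not depend on $t$ because $X_1+X_2\in\{-1,0,1\}$. One labeled record has divergence at most $C(t-t')^2$ between $t$ and $t'$. Take $|t-t'|=cn^{-1/2}$.

**The term $e^{-Cn}$ for unknown $J$.** Let $\eta_1=\tau\sum_{j\le r}X_j$ and $\eta_2=\tau\sum_{r<j\le2r}X_j$. Under the first law, take $\pi_0=\pi(\eta_1)$ and $\mathbb E(S\mid Y,X)=1/2+\kappa\{Y+\pi(\eta_2)-1\}$. For the second, exchange $\eta_1$ and $\eta_2$.

The two laws have the same $g$, and their parameters are a constant distance apart. The likelihood ratio of a labeled record is bounded. So the two error probabilities of any test sum to at least $e^{-Cn}$.

**The term $1/n$ for $r=3$ and unknown $J$.** We construct two arbitrarily close laws with disjoint clean triples and the same $g$.

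For $i=0,\dots,3$, let

$$x_i=x_0+2\tau i,\qquad \sigma_i=\sinh x_i,\qquad w_i=\prod_{j\ne i}(\sigma_i-\sigma_j)^{-1}.$$

Then $\sum_iw_ix_i$ is the third divided difference of $\operatorname{arsinh}$ at the $\sigma_i$. The third derivative of $\operatorname{arsinh}$ has the sign of $2\sigma^2-1$. So this sum is negative at $x_0=0$ and positive at $x_0=1$. Choose $x_0\in(0,1)$ with

$$\sum_iw_ix_i=0. \tag{8}$$

Under (8), $\sum_iw_i\sigma_ix_i=\sum_iw_i(\sigma_i-\sigma_0)x_i$ is the second divided difference of $\operatorname{arsinh}$ at $\sigma_1,\sigma_2,\sigma_3$. By strict concavity,

$$\sum_iw_i\sigma_ix_i<0. \tag{9}$$

Put $T_{ij}(\delta)=\tanh[\{x_i+x_j+\delta(x_j-x_i)\}/2]$ and $T_{ij}=T_{ij}(0)$.

*Claim.* For small $\delta$, there are $a_i=O(\delta)$ and $b_i=1+O(\delta)$ such that $g_{ij}=a_i+b_iT_{ij}(\delta)$ is symmetric in $(i,j)$.

*Proof of the claim.* Symmetry, together with $a_0=0$ and $b_0=1$, is a system of eight linear equations in eight unknowns. It is singular at $\delta=0$, so we first rescale one equation.

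For $i\ne j$, let $\alpha_{ij}=w_i\prod_{k\ne i,j}(T_{ij}-T_{ik})^{-1}$. These are $w_i$ times second divided difference weights, so

$$\sum_{j\ne i}\alpha_{ij}=\sum_{j\ne i}\alpha_{ij}T_{ij}=0,\qquad \sum_{j\ne i}\alpha_{ij}T_{ij}^2=w_i. \tag{10}$$

Write $z_{ij}=\sinh\{(x_i-x_j)/2\}$ and $\chi_{ij}=\cosh\{(x_i+x_j)/2\}$. Then $\sigma_i-\sigma_j=2z_{ij}\chi_{ij}$ and $T_{ij}-T_{ik}=z_{jk}/(\chi_{ij}\chi_{ik})$. With $k,l$ the other two indices,

$$\alpha_{ij}=\frac{\chi_{ij}}{8z_{ij}z_{ik}z_{il}z_{jk}z_{jl}}=-\alpha_{ji}\ne0 .$$

By antisymmetry and (10),

$$\sum_{i<j}\alpha_{ij}(g_{ij}-g_{ji})=\sum_{i\ne j}\alpha_{ij}b_i\{T_{ij}(\delta)-T_{ij}\}. \tag{11}$$

Replace one symmetry equation by the requirement that (11), divided by $\delta$, is zero. The new system is equivalent to the old one for $\delta\ne0$, and its coefficients extend smoothly to $\delta=0$. We show that its only solution at $\delta=0$ is $a\equiv0$, $b\equiv1$.

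At $\delta=0$, (11) vanishes identically. So the five retained symmetry equations imply the sixth, and

$$a_i-a_j+(b_i-b_j)T_{ij}=0\quad\text{for all }i,j.$$

Summing around a triangle gives a nontrivial linear equation in $(b_i,b_j,b_k)$. Constants satisfy it. So does $\sigma$, because $(\sigma_i-\sigma_j)T_{ij}=\cosh x_i-\cosh x_j$. Hence $b_i=A+B\sigma_i$ for some $A,B$.

By antisymmetry, the new equation at $\delta=0$ reads

$$0=\tfrac12\sum_{i\ne j}\alpha_{ij}b_i(1-T_{ij}^2)(x_j-x_i)=-\tfrac12\sum_ix_i\sum_{j\ne i}\alpha_{ij}(b_i+b_j)(1-T_{ij}^2).$$

For fixed $i$, the quantity $(\sigma_j-\sigma_i)(1-T_{ij}^2)=2(T_{ij}\cosh x_i-\sigma_i)$ is affine in $T_{ij}$. By (10), we may therefore replace $b_j$ by $b_i$, and the equation becomes $\sum_iw_ib_ix_i=0$. By (8) and (9), this holds exactly when $B=0$.

The unique solution at $\delta=0$ is thus $a\equiv0$, $b\equiv1$. The system is nonsingular there, and the claim follows from Cramer's rule.

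To finish, let $i$ count the features among $1,2,3$ that are at their upper value, and let $j$ count those among $4,5,6$. Under the first law, take

$$\operatorname{logit}\pi_0=x_i+x_j+\delta(x_j-x_i),\qquad \mathbb E(S\mid Y,X)=\frac12+\frac{a_i+b_i(2Y-1)}8 .$$

For small $\delta$, the parameter is 7-sparse with norm below $M$, and $\{4,5,6\}$ is clean. The second law exchanges the two triples. By the claim, both have $g=1/2+g_{ij}/8$.

The two parameters are at distance of order $\delta$. Since $a_i=O(\delta)$ and $b_i=1+O(\delta)$, one labeled record has divergence $O(\delta^2)$. Taking $\delta=cn^{-1/2}$ completes the proof of Theorem 1. ∎

## S6 Proof of Theorem 3

We may assume that $n$ is large. For each probe, let $\gamma$ range over the grid of mesh $n^{-1/2}$ with $\|\gamma\|\le2M$ and $t_\pm\ge\tau/2$. We construct one candidate for each choice and select by least squares on the labels. By Lemma 2, selection costs $C\log p/n$. It suffices to bound the error for the correct probe and a grid point within $n^{-1/2}$ of $\gamma_0$.

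(a) Put $R_f=\mu+\nu f(X^\circ)$. Choose $\hat f\in\mathcal F$ to minimize the unlabeled average of

$$(\Gamma_+-\Gamma_-)R_f^2-2(\Gamma_\circ-\Gamma_-)R_f .$$

Let $R_0$ be the true ratio (1). The excess loss is $\mathbb E\{w(R_f-R_0)^2\}$, where $w=g(X^+)-g(X^-)\in[c,1]$. The constants $\mu,\nu$ are Lipschitz in $\gamma$, and $\nu\ge c$. So Lemma 2 and (A3) give

$$\mathbb E\|\hat f(X^\circ)-\pi_0(X^\circ)\|_P^2\le C\Big\{\min_f\|f-\pi_0\|_P^2+\frac{\log(2|\mathcal F|)}N+\frac1n\Big\}.$$

The candidate is $\pi\{\operatorname{logit}\hat f(x^\circ)+\gamma^\top(x_J-u_\circ)\}$, defined by continuity at $\hat f\in\{0,1\}$. It is Lipschitz in $(\hat f(x^\circ),\gamma)$, so it satisfies the same bound.

(b) For each $x_{-J}$, fit $a+b\pi\{z+\gamma^\top(u-u_\circ)\}$ to the three values $\hat g(x^u)$ by least squares. The constraints are $|z|\le M$, $a\ge0$, $b\ge\kappa$ and $a+b\le1$. The true $(z,a,b)$ is feasible, so the fitted triple is within

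$$C\Big\{\max_u|\hat g(x^u)-g(x^u)|+n^{-1/2}\Big\}$$

of the true triple. By (1), the same bound holds for the error in $z$, and then for the errors in $b$ and $a$.

Bayes' rule gives

$$q_0(1,x)=\frac{(a+b)\pi_0}{a+b\pi_0},\qquad q_0(0,x)=\frac{(1-a-b)\pi_0}{1-a-b\pi_0}.$$

Both denominators are at least $\kappa\min(\pi_0,1-\pi_0)\ge c$, and the same is true for the fitted values. The plug-in candidate therefore satisfies the same pointwise bound. Squaring, integrating and using (A3) completes the proof. ∎
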